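# Personalized Location Privacy in the Plane: A Threshold at Half the Requested Anonymity

Claude

*Autonomous unpublished manuscript*

***Abstract*—In personalized $k$-anonymity, each of $n$ users asks to be in a group of at least $k_i$ users, whose common perturbed location lies within the user's own tolerance $\delta_i$. Suppose that disjoint groups can meet all requests. We ask by what factor, called the stretch, an efficient algorithm must enlarge the tolerances to give every user a group of size $\lfloor\beta k_i\rfloor$. In the plane, with $\beta$ fixed and all $k_i\le K$, there are three regimes. For $\beta<1/2$, an absolute constant suffices. For $1/2<\beta<1$, stretch $O(\log^2K)$ suffices, and stretch $c\log K$ is NP-hard to achieve for some $c>0$ and every large fixed $K$. For $\beta=1$, stretch $n^{1/2-\eta}$ is NP-hard to achieve for every $\eta>0$, already when $K=7$. Both algorithms are polynomial for fixed $K$ and quasi-polynomial in general. We also give a polynomial-time algorithm for arbitrary finite metrics and arbitrary $K$. With stretch $9$ and $\beta=1/1000$, it protects at least as many users as the best solution that relaxes nothing.**

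***Index Terms*—Crowdsensing, location privacy, personalized $k$-anonymity, bicriteria approximation, hardness of approximation.**

## I. Introduction

Crowdsensing reports are useful because they carry locations, and those locations can identify the people who send them. A standard defense is to release one perturbed location for a whole group of users. Larger groups give more privacy and less accurate data.

Zhang *et al.* [1] expressed this conflict through two optimization problems. Location Quality Degradation Minimization (**LQDM**) protects everyone with the least error. Protected User Maximization (**PUM**) protects as many users as possible under an error bound. Both assume a single anonymity level, and personal levels are left as future work. In the personalized model of Gedik and Liu [2], the acceptable error also varies from one user to another.

With a single level and a single tolerance, efficient computation costs no privacy: disjoint groups of the full size can be found with twice the optimal radius [3]. We show that this fails once both parameters are personal. We then determine how much privacy must be given up to keep the location error within a constant factor. In the plane, the threshold is one half.

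### A. Contributions

Let $\beta$ be the fixed fraction of each requested level that is delivered, rounded down, and let $K$ bound the levels. Our results are the following.

- For feasible planar instances and every $\beta<1/2$, we achieve a stretch independent of $n$, $K$ and $\beta$ (Theorem 1). For every $\beta<1$, we achieve stretch $O(\log^2K)$ (Theorem 2). The running time is $n^{O(\log K)}$ times a polynomial in the input length.
- For every $\beta>1/2$, stretch $\Omega(\log K)$ is necessary unless P = NP, even for fixed large $K$ (Theorem 3). For $\beta=1$ and $K=7$, stretch $n^{1/2-\eta}$ is NP-hard to achieve (Theorem 4). Both reductions vary the levels and the tolerances.
- For every finite metric, we give a polynomial-time algorithm for personalized **PUM** with constant stretch and constant $\beta$. It loses nothing in the number of protected users (Theorem 5).

Section II reviews earlier work, and Section III defines the problems. Sections IV and V give the planar algorithms and lower bounds. Section VI treats **PUM**, and Section VII concludes.

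## II. Related Work

### A. Personalized Location Privacy

CliqueCloak [2] and PrivacyGrid [4] let each user choose an anonymity level and a spatial resolution. They release cloaking boxes, whereas we release a perturbed point, as in [1]. We know of no earlier approximation guarantee for disjoint groups when both requirements are chosen per user.

### B. Clustering with Size and Distance Constraints

The uniform problem is $r$-gather. It has a 2-approximation [3] and constant-factor hardness in the plane [5], [6]. The pointwise guarantees of [6], [7] concern a common level. Ahmadian and Swamy [8] allow non-uniform lower bounds, but attach them to centers rather than users. Priority $k$-center [9], [10] has personal radii and no size constraints. Relaxing a lower bound by a constant factor goes back to [11], [12].

We borrow several techniques. Section IV uses greedy filtering [9], shifting [13], and dynamic programming over a dissection [14]. Lemma 5 follows Feige's use of disagreeing answers [15], and Theorem 4 adapts the graph-balancing gadget of [16]. Section VI uses paths through disks of geometrically decreasing radii, as in [10], and the allocation theorem and dual-matroid argument of Davies, Rothvoss and Zhang [17].

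## III. System Model and Problem Formulation

### A. System Model

A trusted third party receives from each user $i\in\mathcal U=\{1,\dots,n\}$ a location $l_i$, a *tolerance* $\delta_i>0$, and an integer *level* $k_i\in\{1,\dots,K\}$. Inputs are rational, and $2\le K\le n$. The third party forms pairwise disjoint *groups* $(h,S)$ and reports the location $h$ for every user in $S$. We write $\|p,p'\|$ for distance. It is Euclidean distance in the plane, except in Section VI.

### B. Problem Formulation

**Definition 1.** A group $(h,S)$ is *$(\alpha,\beta)$-valid* if every $i\in S$ satisfies
$$\|l_i,h\|\le\alpha\delta_i\qquad\text{and}\qquad |S|\ge\lfloor\beta k_i\rfloor .$$
An *$(\alpha,\beta)$-perturbation* is a partition of $\mathcal U$ into such groups. An instance is *feasible* if it has a $(1,1)$-perturbation.

We call $\alpha$ the *stretch* and study two problems.

1. **Personalized LQDM:** given a feasible instance and $\beta$, find an $(\alpha,\beta)$-perturbation with small $\alpha$. This is the decision form of minimizing $\max_i\|l_i,h(i)\|/\delta_i$, where $h(i)$ is the location reported for $i$.
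2. **Personalized PUM:** given any instance, cover as many users as possible by disjoint $(1,1)$-valid groups. The optimum is denoted by $\mathrm{OPT}$.

### C. Problem Transformation

**Definition 2.** A *site* is a pair $(h,\kappa)$ of a location and a level. At stretch $\alpha$, it *serves* user $i$ if $k_i\le\kappa$ and $\|l_i,h\|\le\alpha\delta_i$. A *plan* of stretch $\alpha$ and *load* $\ell$ is a family of sites together with nonnegative contributions from users to sites that serve them. Each site $(h,\kappa)$ must receive at least $\kappa$, and each user may contribute at most $\ell$ in total.

Loads add when plans are combined.

**Lemma 1.** *Given a plan of stretch $\alpha$ and load $\ell$, the users it serves can be partitioned into $(\alpha,1/\ell)$-valid groups in polynomial time.*

*Proof.* Divide all contributions by $\ell$. By integrality of flows, there are disjoint sets of $\lfloor\kappa/\ell\rfloor$ users, one for each site $(h,\kappa)$ and served by it. Add every remaining served user to a site that serves it, and discard empty groups. ■

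## IV. Algorithms for Personalized LQDM

### A. Overview

A user both needs a group and helps to fill one. We arrange the possible perturbed locations in a tree of grid cells, so that a dynamic program can handle both roles.

The needs of all users reduce to those of a sparse set of leaders. We bend the cell boundaries so that each leader's need can be checked at a single node. Other users may straddle a boundary, and we let them contribute on both sides. The main point is that two copies of each user suffice at all scales together: only $O(\log n)$ shared pools of users then cross the boundary of any cell.

### B. Grid Hierarchies

Fix $\epsilon\le1/10$ with $1/\epsilon$ an integer. Round each level down to a number of the form $\lceil(1+\epsilon)^j\rceil$. This preserves feasibility and loses at most a factor $1+\epsilon$. It leaves $q=O(\epsilon^{-1}\log K)$ levels $\kappa_1<\dots<\kappa_q$. Users of level $\kappa_c$ form *class* $c$.

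Let $M\ge32$ be an integer, and put $\sigma=\lfloor(M-1)/4\rfloor$. Normalize so that $\min_i\delta_i=1/4$. The *scale* $t_i$ of user $i$ is the least integer $t\ge0$ with $\delta_i\le M^t/4$. Thus $M^{t_i}\le4M\delta_i$.

Let $\square_i$ be the axis-parallel square of side $2\delta_i$ centered at $l_i$. Translate the input and choose $T>\max_i t_i$, polynomial in the input length, so that all these squares lie in $[M^T/4,3M^T/4]^2$. The *vertex* $v_i$ of user $i$ is a nearest integer point to $l_i/M^{t_i}$.

A *candidate* is a point whose first coordinate is that of the left side of some $\square_i$ and whose second is that of the bottom side of some $\square_j$. There are at most $n^2$ candidates. Every nonempty intersection of these squares contains one.

A *cell* of scale $t$ is indexed by $x\in\mathbb Z^2$ and has *nominal square* $M^t(x+[0,1]^2)$. The *block* of a vertex $v\in\mathbb Z^2$ of scale $t$ is the set of four scale-$t$ cells $B(v)=v+\{-1,0\}^2$.

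A *hierarchy* assigns to each scale-$t$ cell $x$ a parent $w$ of scale $t+1$ such that
$$Mw_a-\sigma\le x_a<Mw_a+M+\sigma\qquad(a=1,2).\tag{1}$$
A point $p$ *belongs* to the scale-0 cell $\lfloor p\rfloor$ and to all ancestors of that cell.

**Lemma 2.** *In any hierarchy, the following hold for a user $i$ of scale $t$.*

*(a) Every point of $\square_i$ belongs to a cell of $B(v_i)$.*

*(b) Let $v$ be a scale-$t$ vertex with $\|v-v_i\|_\infty\le2M$. Every point belonging to the parent of a cell of $B(v)$ is within distance $20M^2\delta_i$ of $l_i$.*

*Proof.* By (1), a point belonging to a scale-$t$ cell is within $\ell_\infty$-distance $\sigma(M^t-1)/(M-1)<M^t/4$ of that cell's nominal square.

Points of $\square_i$ are within $\ell_\infty$-distance $3M^t/4$ of $M^tv_i$. Nominal squares of cells outside $B(v_i)$ are at $\ell_\infty$-distance at least $M^t$ from it. This proves (a).

In (b), both the point and $M^tv$ lie in the parent's nominal square enlarged by $M^{t+1}/4$ on each side. The distance to $l_i$ is therefore at most
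$$\sqrt2\left(\tfrac12+2M+\tfrac32M\right)M^t\le5M^{t+1}\le20M^2\delta_i.\qquad■$$

The first estimate also shows that all candidates belong to the same cell of scale $T$. The cells of scales $0,\dots,T$ to which candidates belong thus form a tree $\mathcal T$ of polynomial size.

At each scale, scan the users in non-increasing order of level. Make $i$ a *leader* unless an earlier leader $j$ of that scale has $\|v_i-v_j\|_\infty\le2M$. A hierarchy is *proper* if the four cells of each leader's block have a common parent.

### C. Algorithm Design

A *pool* is a set of at most four cells of one scale. A *placement* puts each user $i$ into one or more pools, subject to two conditions:

1. Each cell of $B(v_i)$, or its parent, lies in one of these pools.
2. These pools contain only cells of $B(v_i)$ and parents of such cells.

We ignore pools without users. A pool *crosses* a cell $x$ if it has one cell in the subtree of $x$, which includes $x$, and another outside it. The *width* $W$ is the largest number of pools crossing a cell.

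Algorithm 1 is common to both planar results. Sections IV-D and IV-E supply its second step.

```
Algorithm 1: Personalized planar perturbation
1  Round the levels; compute scales, vertices, candidates and leaders;
2  Construct a proper hierarchy and a placement;
3  Find a plan by dynamic programming on the tree (Lemma 3);
4  Convert the plan into groups by a maximum flow (Lemma 1);
```

**Lemma 3.** *Given a feasible instance, a proper hierarchy and a placement of width $W$, one can find a plan of stretch $20M^2$ that serves all users. A user placed in $b$ pools contributes at most $(1+\epsilon)b$, and only to sites below cells of those pools. The running time is $n^{O(q)}\epsilon^{-O(qM^2W)}$ times a polynomial in the input length.*

*Proof.* Let $n_{P,c}$ be the number of class-$c$ users in pool $P$. We choose at most one site in each leaf of $\mathcal T$, located at a candidate. We also choose *shares* $f_{P,x,c}\in[0,1]$ for $x\in P$. These are multiples of $\epsilon/4$ with $\sum_{x\in P}f_{P,x,c}\le1+\epsilon$. A one-cell pool has share 1.

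Cell $x$ then offers
$$a_c(x)=\sum_{P\ni x}f_{P,x,c}\,n_{P,c}$$
units of class $c$ to the sites in its subtree whose level is at least $\kappa_c$. We impose two requirements:

- (i) Each site receives as many units as its level.
- (ii) Each leader $j$ has a site of level at least $k_j$ below the parent of its block.

*Such a choice gives the required plan.* Split the class-$c$ units drawn from $P$ equally among its class-$c$ users. The bound on contributions follows, and Lemma 2(b) bounds the distances. Every user $i$ has a leader of the same scale and no smaller level, whose vertex is within $2M$ of $v_i$. Hence (ii) and Lemma 2(b) show that $i$ is served.

*Such a choice exists.* Take a $(1,1)$-perturbation. Move each group's location to a candidate in the intersection of its members' squares. Give this site the largest level $\kappa$ of a member, and designate $\kappa$ members as its suppliers. In each leaf, retain just one site of largest level. Lemma 2(a) gives (ii).

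By the same lemma, each supplier can be charged to a cell that lies in one of its pools and has its site in its subtree. Let $f_{P,x,c}$ be the fraction of the class-$c$ users of $P$ charged to $(P,x)$, rounded up to a multiple of $\epsilon/4$. This gives (i), with an integral number of units used at every cell.

*Such a choice can be found.* The state of a cell $x$ records:

- the largest site level in its subtree;
- a vector in $\{0,\dots,n\}^q$ giving, by site level, the demand of its subtree still to be met from above;
- the shares of all pools crossing $x$.

To compute the attainable states at $x$, enumerate the shares of the pools that contain $x$ or cross a child of $x$. By (1), there are $O(M^2W)$ such pools with more than one cell. Combine the children one at a time, using only states that agree with these shares, and add their demand vectors. At a leaf, enumerate the site instead.

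Next subtract any nonnegative integer vector $z$ of demands that can be met at $x$. By Hall's theorem, the condition is
$$\sum_{c'\le c}z_{c'}\le\sum_{c'\le c}a_{c'}(x)\qquad\text{for all }c.$$
Discard states that violate (ii) at $x$. At the root, require zero remaining demand.

The choice constructed above survives, because its total demand is at most $n$. Counting states and transitions gives the time bound. ■

### D. Constant Stretch Below One Half

Take $M=32$. The *zone* of a scale-$(t+1)$ vertex $w$ is the set $Mw+\{-16,\dots,15\}^2$ of scale-$t$ cells. Each zone chooses a shift $s=s(w)\in\{0,\dots,5\}$ and gives each of its cells $x$ the parent
$$\left\lfloor\frac{x-(s,s)}{M}\right\rfloor .$$
This satisfies (1). Write $J(w)=Mw+(s(w),s(w))$, a vertex of scale $t$.

The shift is chosen in two steps.

1. A zone meets the block of at most one leader $j$ of scale $t$. Restrict the shift to the first of the pairs $\{0,1\},\{2,3\},\{4,5\}$ that contains neither coordinate of $v_j$ modulo $M$. If there is no such leader, use $\{0,1\}$.
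2. Call the six vertices $Mw+(s,s)$ the *successors* of $w$. Distinct vertices have disjoint sets of successors, so the vertices of all scales form a forest. The *weight* of a vertex is the number of users whose vertices lie in its subtree of this forest. Of the two permitted shifts, choose one whose successor has smaller weight.

Any required parent can be computed in polynomial time.

**Lemma 4.** *(a) This hierarchy is proper.*

*(b) The parent map sends $B(J(w))$ bijectively onto $B(w)$. Every block not of this form has at most two distinct parents.*

*(c) In any sequence $w,J(w),J(J(w)),\dots$, only the first $1+\log_2n$ terms can be vertices of users.*

*Proof.* (a) All zones meeting the block $B(v)$ of a leader use the same pair $\{b,b+1\}$. On this block, $x_a-s$ lies in $\{v_a-b-2,\,v_a-b-1,\,v_a-b\}$. Neither of the last two numbers is divisible by $M$. Hence $\lfloor(x_a-s)/M\rfloor$ is constant.

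(b) On any block $B(v)$, we have $x_a-s\in[v_a-6,v_a]$. So coordinate $a$ of the parent takes at most two values, and it is constant unless $v_a\bmod M\in\{0,\dots,5\}$.

Three or more parents therefore require $v\in Mw+\{0,\dots,5\}^2$ for some $w$. Such a block lies wholly in the zone of $w$. Both coordinates of the parent then vary exactly when $v=J(w)$, and in that case the four parents form $B(w)$.

(c) Weights are at most $n$, and each application of $J$ at least halves the weight. ■

**Theorem 1.** *For every fixed $\beta<1/2$, a $(20480,\beta)$-perturbation of any feasible planar instance can be computed in time $n^{O(\log K)}$ times a polynomial in the input length.*

*Proof.* Follow the ancestors of the four cells of $B(v_i)$ upward until, for the first time, there are fewer than four. By Lemma 4(b), until then the ancestors form a block $B(w)$, and $v_i$ is an iterated image of $w$ under $J$. The process stops by Lemma 4(c). When it stops, there are at most two ancestors. Partition $B(v_i)$ according to these ancestors, and place $i$ in the resulting one or two pools.

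Suppose that one of these pools crosses a cell $x$. Its cells have at least two ancestors at the scale of $x$, so the process has not yet stopped at that scale. Hence $v_i$ occurs in the sequence $w,J(w),\dots$ for one of the four vertices $w$ with $x\in B(w)$. Lemma 4(c) gives $W\le8(1+\log_2n)$.

Lemma 3 now gives, within the stated time, a plan of stretch $20\cdot32^2$ and load $2(1+\epsilon)$. Choose $\epsilon$ so that $2(1+\epsilon)^2\le1/\beta$, which also pays for rounding the levels, and apply Lemma 1. ■

### E. Polylogarithmic Stretch Below One

With larger cells, we can choose boundaries that cut few users of any class. Nearby users of the same class then stand in for the extra copies.

**Theorem 2.** *For every fixed $\beta<1$, an $(O(\log^2K),\beta)$-perturbation of any feasible planar instance can be computed in time $n^{O(\log K)}$ times a polynomial in the input length.*

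*Proof.* Take $M=4\lceil q/\epsilon\rceil+5$, so that $\sigma-1\ge q/\epsilon$. Fix a scale $t$. For $w\in\mathbb Z^2$ and $1\le s\le\sigma$, let
$$Q_s(w)=Mw+[-s,M+s]^2 .$$
Consider only users of scale $t$. Let $N_c(w)$ count those of class $c$ whose vertex lies in $Q_\sigma(w)$, and let $N_c(w,s)$ count those whose vertex lies on the boundary of $Q_s(w)$.

These $\sigma$ boundaries are disjoint, and at most one contains a leader's vertex. By averaging, some boundary $s(w)$ contains no leader's vertex and satisfies
$$\sum_{c:\,N_c(w)>0}\frac{N_c(w,s(w))}{N_c(w)}\le\frac q{\sigma-1}\le\epsilon .$$

Give cell $x$ the lexicographically first parent $w$ with $x+[0,1]^2\subseteq Q_{s(w)}(w)$. Then (1) holds. A block whose vertex is on no chosen boundary has a single parent, so the hierarchy is proper.

Place each user in the one-cell pools formed by the parents of its block. The width is 0, and we apply Lemma 3.

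A user in a single pool contributes at most $1+\epsilon$. Any other user contributes at most $4(1+\epsilon)$, and its vertex lies on the chosen boundary of some $w$. If that user has class $c$, transfer its contributions in equal parts to the users counted by $N_c(w)$. By Lemma 2(b), the sites concerned serve these users too.

A vertex lies in at most four squares $Q_\sigma(w)$. The resulting load is therefore at most $(1+\epsilon)(1+16\epsilon)$. Choose $\epsilon$ so that $(1+\epsilon)^2(1+16\epsilon)\le1/\beta$, and apply Lemma 1. The stretch is $20M^2=O(\log^2K)$. ■

## V. Hardness of Personalized LQDM

### A. Overview

When $\beta>1/2$, a group can be forced to take a strict majority of a stack of co-located users. The stack then behaves as an indivisible object. We build wires from such stacks. Their sizes grow geometrically over about $\alpha$ consecutive positions, so that leftovers within reach cannot be combined into a substitute. This is why $K$ is exponential in $\alpha$.

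We reduce from a selection problem. There are variables with labels $1,\dots,L$. A *conflict* is a set of $C$ variable–label pairs with distinct variables. An assignment *selects* one pair for each variable.

**Lemma 5.** *For every $C\ge2$, there are constants $L$ and $D$ such that the following cases are NP-hard to distinguish, even when each pair lies in at most $D$ conflicts.*

- *Yes: some assignment selects at most one pair of every conflict.*
- *No: every assignment selects all pairs of some conflict.*

*Proof.* A Label Cover instance is a simple bipartite graph in which each edge carries a map from left labels to right labels. An edge is satisfied if its map takes the label of its left end to that of its right end. For every $\eta>0$, it is NP-hard to distinguish satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied, with degrees and alphabet sizes depending only on $\eta$ [15], [18].

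Take $\eta=1/C$, and use the left vertices as variables. For each right vertex, create a conflict for every choice of $C$ neighbors and labels whose images are pairwise distinct. A satisfying labeling gives the Yes case.

If an assignment selects no whole conflict, each right vertex sees at most $C-1$ images. Giving it the most frequent one satisfies at least a $1/(C-1)$ fraction of the edges. ■

### B. Above One Half

Write $\beta=\frac12+2\gamma$ with $\gamma>0$. Fix an integer $C>1/\gamma$, and take an instance from Lemma 5. Color its conflicts greedily with $E=CD$ colors so that conflicts sharing a pair have different colors. Fix an integer $\Gamma\ge L(E+4)/\gamma$. All these constants depend only on $\beta$.

For an integer $\alpha\ge1$, put
$$p=\alpha+1,\qquad r=\Gamma^{p+1},\qquad m_e=\Gamma^{p+e},\qquad H=4\alpha,$$
$$\rho_e=(10\alpha)^e\,Hm_E,\qquad Y=L\rho_{E+2}.$$
A *stack* is a set of identical users. The instance has two parts.

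**On the vertical axis.** Number the variables $v=1,\dots,V$. The pair $g=(v,a)$ has height $y_g=vY+a\rho_{E+1}$.

- Variable $v$ has $L-1$ *tokens* at $(0,vY)$. They are stacks of sizes $\Gamma^{2p+E+2},\dots,\Gamma^{2p+E+L}$ and tolerance $L\rho_{E+1}$. The level of a token user equals the size of its stack.
- For each conflict containing $g$, say of color $e$, there is a *guard*. This is one user at $(0,y_g)$, with level $m_er$ and tolerance $\rho_e$.
- Each such guard has a *reservoir*. This is a stack of $m_er$ users at $(0,y_g+\rho_e)$, with level 1 and tolerance $\rho_0$. The reservoir has $m_e$ *rows*, at heights $y_g+\rho_e+jH$ for $1\le j\le m_e$.

**Combs.** A conflict of color $e$ has $m_e$ *combs*. The $j$th consists of the $j$th row of each of the conflict's $C$ reservoirs, together with a vertical *bus*. Each bus has its own first coordinate $X$, chosen from $Y,2Y,3Y,\dots$, and the rows of its comb run from the axis to it.

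Combs carry *anchors* and *relays*. An anchor is one user of tolerance $1/(2\alpha)$. A relay is a stack whose users have level equal to its size.

- A bus has relays of tolerance $H/2$ at heights $0,H,2H,\dots,(V+1)Y$. Their sizes cycle through $\Gamma,\dots,\Gamma^p$. Midway between consecutive relays is an anchor of level $\Gamma$.
- A row has relays of tolerance 1 at positions $1,3,\dots,X-1$. Their sizes cycle through $\Gamma^{p+2},\dots,\Gamma^{2p+1}$. It has anchors of level $r$ at positions $0,2,\dots,X-2$, and an anchor of level $\Gamma$ at $X$. The anchor at 0 is its *terminal*.

Rows may cross the buses of other combs. Each comb has exactly $C-1$ more anchors than relays. The largest level is $\Gamma^{2p+E+L}=2^{O(\alpha)}$, and for fixed $\alpha$ the construction has polynomial size.

**Lemma 6.** *In the Yes case, the instance is feasible.*

*Proof.* Send the tokens of each variable to the points $(0,y_g)$ of its $L-1$ unselected pairs. There they form groups with the guards of those pairs. Each terminal of an unselected pair forms a group, at its own location, with $r$ users of its reservoir. Each guard of a selected pair joins its whole reservoir at the reservoir's location.

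At most one terminal per comb remains. Regard the relays of a comb as vertices and its nonterminal anchors as edges between neighboring relays. The anchor at $X$ joins the last relay of its row to the bus relay at the same point. This graph is a tree.

Root the tree at the relay next to the remaining terminal, or anywhere if there is none. Give each nonterminal anchor its child relay, and give the remaining terminal the root. Each such group is valid at the anchor's location. An unused root forms a group by itself. ■

**Lemma 7.** *In the No case, there is no $(\alpha,\beta)$-perturbation.*

*Proof.* Suppose that there is one. Two users $i,j$ can share a group only if $\|l_i,l_j\|\le\alpha(\delta_i+\delta_j)$. We call $\alpha\delta_i$ the *reach* of $i$, and record three consequences of the spacing.

- **(F1)** A group contains at most one anchor, guards of at most one pair, and users of at most one stack of each size. Indeed, anchors are at least 2 apart and have reach $1/2$. Equal-sized row relays are more than $2\alpha$ apart, and equal-sized bus relays are more than $\alpha H$ apart. Reservoirs have reach $\rho_1/10$ and are at least $9\rho_1$ apart. Guards have reach at most $\rho_{E+1}/10$, and tokens have reach $Y/10$.
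- **(F2)** An anchor of level $\Gamma$ can share a group only with relays of its own comb. In particular, anchors midway between bus relays are at distance at least $2\alpha$ from every row. An anchor of level $r$ can share a group only with bus relays, relays of its own row, its row's reservoir, and the guards and tokens of that reservoir's variable.
- **(F3)** A guard of pair $g$ and color $e$ has reach $\rho_{e+1}/10$. It can therefore share a group with no reservoir other than those of $g$ with color at most $e$. Guards and tokens of different variables never share a group.

Consider a group containing a user of level $\Gamma^j$, where $j\ge1$. It has at least $\beta\Gamma^j-1$ members. By (F1), its anchor, its guards and its users from stacks smaller than $\Gamma^j$ number at most $1+E+2\Gamma^{j-1}$. Since $\gamma\Gamma\ge E+4$,
$$\text{at least }\left(\tfrac12+\gamma\right)\Gamma^j\text{ of its members come from stacks of size at least }\Gamma^j.\tag{2}$$

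Say that a group *owns* a stack if it contains more than half of it. A stack has at most one owner.

By (2), a group containing token users owns the largest token it meets. Thus at most $L-1$ groups contain token users of a given variable. By (F1) and (F3), each variable has a pair none of whose guards is grouped with a token user. Select one such pair for each variable.

Since we are in the No case, some conflict has all its pairs selected. Let $e$ be its color, and put $m=m_e$. By (2) and (F3), each of its $C$ guards takes at least $(\frac12+\gamma)mr$ users of its own reservoir.

We now count the anchors of this conflict's combs. By (F2), at most $CL(E+1)$ of them are grouped with a guard or a token user. Take any other anchor, and let $\Gamma^j$ be the highest level in its group. The users counted in (2) come from a relay of size $\Gamma^j$ or from a reservoir. There are two cases.

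- *The group owns a relay of size $\Gamma^j$.* This relay is in the anchor's own comb. For an anchor of level $\Gamma$, that is (F2). For an anchor of level $r$, we have $j\ge p+1$, which excludes bus relays, and (F2) applies again.
- *It owns no such relay.* Then it has at least $\gamma\Gamma^j$ reservoir users. By (F2), the anchor has level $r$ and the reservoir is that of its row. If $j\ge p+2$, then $\gamma\Gamma^j\ge r$. If $j=p+1$, no relay has size $\Gamma^j$, so all users counted in (2) come from the reservoir. Either way, the group takes at least $(\frac12+\gamma)r$ reservoir users.

The guards leave at most $(\frac12-\gamma)mr$ users in each reservoir. Hence the second case occurs at most $Cm(1-2\gamma)$ times. The combs have $m(C-1)$ more anchors than relays, so
$$m(C-1)\le Cm(1-2\gamma)+CL(E+1).$$
This says that $2\gamma\le1/C+L(E+1)/m$. But $1/C<\gamma$, and $m\ge\Gamma$ gives $L(E+1)/m<\gamma$, a contradiction. ■

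**Theorem 3.** *For every fixed $\beta\in(1/2,1]$, there are $c>0$ and $K_0$ with the following property. For every fixed $K\ge K_0$, it is NP-hard to distinguish feasible planar instances with levels at most $K$ from those with no $(c\log K,\beta)$-perturbation.*

*Proof.* Take the largest integer $\alpha$ with $\Gamma^{2\alpha+2+E+L}\le K$, and apply Lemmas 5–7. ■

### C. Exact Anonymity

**Theorem 4.** *For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish feasible planar instances with levels at most 7 from those with no $(n^{1/2-\eta},1)$-perturbation.*

*Proof.* Satisfiability is NP-hard for formulas with a planar incidence graph in which each clause has two or three literals, and each variable occurs twice with one sign and once with the other [19]. A planar graph of maximum degree three has a crossing-free rectilinear grid drawing of polynomial size, computable in polynomial time [20].

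For an integer $\alpha\ge1$, scale such a drawing by $12\alpha^2$. Remove the last $4\alpha$ units of every edge at its clause end. Each variable is left with a tree of three paths, and different trees are at distance at least $4\alpha$. Place users as follows.

- At even distances along a tree from its variable, put *relays* of two users with level 1 and tolerance 1.
- At odd distances, put *anchors*: single users with level 3 and tolerance $1/(3\alpha)$.
- At the end of each path, also put a *port* of $6-b$ users with level 1 and tolerance $1/(3\alpha)$. Its *cost* $b$ is 1 if the corresponding literal occurs twice, and 2 otherwise.
- At each clause, put a *guard* with level 7 and tolerance $4\alpha$.

Suppose that the formula is satisfiable. Send each guard to the port of a true literal, where its group needs $b$ relay users. Each tree is asked for at most two users in total.

Split the relay users of a tree into two layers, each with one user per relay. Root each layer at a port where it is to deliver a user, or anywhere if it is not needed. Every anchor takes the user of its child relay in each layer, which leaves the root's user free. All unused users have level 1 and form singletons. The instance is therefore feasible.

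Conversely, take an $(\alpha,1)$-perturbation. By the spacing, a group contains at most one guard and meets at most one anchor or port. Its non-guard members all come from one tree, and a guard reaches only the ports of its own clause.

Define the *surplus* of a group as its number of relay users minus twice its number of anchors. Every surplus is nonnegative, and the surpluses of the groups meeting one tree sum to 2. A guard's group has surplus at least 3 unless it meets a port. Hence every guard uses a port, and its group has surplus at least that port's cost.

The used ports of one tree thus have total cost at most 2, so they carry the same sign. Making their literals true satisfies the formula.

Finally, $n$ is at most $\alpha^2$ times a polynomial in the formula size. Taking $\alpha$ to be a sufficiently large power of that size gives $\alpha\ge n^{1/2-\eta}$. ■

## VI. Algorithm for Personalized PUM

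### A. Overview

We now drop feasibility and the dependence of the exponent on $K$. Users lie in an arbitrary finite metric, any point of which may be a perturbed location. We solve a linear program and round it into four plans. The last plan uses the following result.

**Matroid allocation theorem** [17, Theorem 2]. *Consider a matroid with a polynomial-time independence test, resources $u$ with values $p_u\ge0$, and a bipartite graph between matroid elements and resources. Suppose that there are a point $z$ in the base polytope and edge weights $0\le\xi_{au}\le z_a$ such that $\sum_up_u\xi_{au}\ge z_a$ for every element $a$, and $\sum_a\xi_{au}\le1$ for every resource $u$. Then, for every fixed $\epsilon>0$, one can find in polynomial time a basis and disjoint sets of adjacent resources for its elements, each of value at least $\frac13-\epsilon-\frac13\max_up_u$.*

### B. Algorithm Design

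Round the levels down to powers of 4. With a variable $y_g\ge0$ for every $(1,1)$-valid group $g=(h_g,S_g)$, solve
$$\max\sum_ic_i\qquad\text{subject to}\qquad c_i:=\sum_{g:\,i\in S_g}y_g\le1\quad(i\in\mathcal U).$$
The value is at least $\mathrm{OPT}$. To separate the dual, try every location $h$ and size $s$, and take the $s$ cheapest users with $k_i\le s$ and $\|l_i,h\|\le\delta_i$. The ellipsoid method therefore gives an optimal solution with polynomial support.

Call a user *demanding* if its rounded level is at least 256. Any other user can be left as a singleton, since $\lfloor k_i/1000\rfloor=0$ for its original level. Discard the groups with fewer than 256 members. This does not change $c_i$ for demanding users.

Below, $g$ ranges over the remaining support, and $\kappa_g$ is the largest power of 4 not exceeding $|S_g|$. The *core* of $g$ consists of its $\kappa_g/2$ members of smallest tolerance. Let $s_g$ be the largest tolerance in the core, and let $F_g$ be the set of the other members.

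**1) Users with small coverage.** Let $I$ be the set of demanding users with $c_i<1/8$. Choose each group meeting $I$ independently with probability $4y_g$, and let $X_g$ indicate this choice. Let $o_g(u)$ count the chosen groups other than $g$ that contain $u$, and let $\bar o_g$ be its average over $S_g$. Consider
$$\Phi=\sum_{i\in I}\ \sum_{g:\,i\in S_g}X_g\left(1-o_g(i)-\frac{\bar o_g}{16}\right).$$
The bracket is independent of $X_g$ and has expectation at least $1-\frac12-\frac14$. Hence $\mathbb E\Phi\ge\sum_{i\in I}c_i$. Since $\Phi$ is quadratic, the method of conditional expectations finds a choice attaining this bound.

Open $(h_g,\kappa_g)$ for each chosen $g$ with $\bar o_g\le16$. The inner sum for $i$ is at most 1, and is positive only if $i$ is in such a group. So at least $\sum_{i\in I}c_i$ users of $I$ are served.

Let each $u\in S_g$ contribute $17/(1+o_g(u))$. By convexity, the site receives at least $|S_g|$. This plan has stretch 1 and load 17.

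**2) Users outside some core.** Scan the groups in non-decreasing order of $s_g$. Open $(h_g,\kappa_g)$ unless an open site of level at least $\kappa_g$ lies within $4s_g$ of $h_g$. Every user of every $F_g$ is then served with stretch 5.

If the cores of $g$ and $g'$ intersect, then $\|h_g,h_{g'}\|\le2\min(s_g,s_{g'})$. Open groups of equal level therefore have disjoint cores. Moreover, the core of an open group $g$ meets at most one open core of each lower level. Otherwise two such groups $g',g''$ would be within $2s_{g'}+2s_{g''}$ of each other, and the later one would not have been opened.

Remove from each open core the users of open cores of lower level. The remaining sets are disjoint and have size at least $\frac{\kappa_g}2(1-\frac14-\frac1{16}-\cdots)=\kappa_g/3$. This plan has load 3.

**3) Representatives served at their own level.** It remains to serve the demanding users with $c_i\ge1/8$ that lie in the core of every group containing them. Scan these users in non-increasing order of level, breaking ties by non-decreasing tolerance.

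Call users $i,j$ *adjacent* if $\|l_i,l_j\|\le\delta_i+\delta_j$. Make $i$ a *representative* unless it is adjacent to an earlier representative $j$ with $\delta_j\le2\delta_i$.

Of two adjacent representatives, the earlier has more than twice the tolerance of the later, and hence a strictly higher level. In particular, the representatives in one group have distinct levels. If every representative is served with stretch 3, then every scanned user is served with stretch 9.

For a representative $j\in S_g$, let $\lambda(j,g)$ be the least power $\lambda\ge k_j$ of 4 such that $F_g$ contains at least $\lambda/2$ users of level at most $\lambda$. It exists because $\lambda=\kappa_g$ qualifies. By minimality,
$$\lambda=\lambda(j,g)>k_j\ \Longrightarrow\ F_g\text{ has at least }3\lambda/8\text{ users of level exactly }\lambda.\tag{3}$$

Open $(l_j,k_j)$ if the groups with $\lambda(j,g)=k_j$ have total weight at least $1/16$. In each group $g$, process the representatives with $\lambda(j,g)=k_j$ in increasing order of level. Reserve for $j$ a fresh set of $3k_j/8$ users of $F_g$ with level at most $k_j$. This is possible, since earlier reservations total at most $k_j/8$.

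Each reserved user contributes $128y_g/3$ to the site of $j$, if that site is open. Every open site then receives at least its level. A reserved user $u$ has $\delta_u\ge\delta_j$ and is adjacent to $j$. This plan has stretch 2 and load $128/3$.

**4) Representatives served at a higher level.** Let $R$ be the set of the remaining representatives. For each $j\in R$, the groups with $\lambda(j,g)>k_j$ have total weight $\mu_j\ge1/16$.

For each pair $(g,\lambda)$, form the *chain* of all $j\in R\cap S_g$ with $\lambda(j,g)=\lambda>k_j$, ordered by level, and give it weight $16y_g$. Retain each member $j$ independently with probability $1/(16\mu_j)$, and divide the chain's weight among the possible outcomes according to their probabilities. Each $j\in R$ now lies in chains of total weight exactly 1. These chains are needed only for the analysis.

Let $\mathcal N$ be the transversal matroid on $R$ in which a set is independent if its members can be matched to distinct adjacent members of $R$ of higher level. Let $w_j$ be the weight of the chains that contain $j$ below their top. Linking each member of a chain to the next gives a fractional matching. Hence $w$ lies in the independence polytope of $\mathcal N$, and $\mathbf 1-w$ dominates a point of the base polytope of the dual matroid $\mathcal N^*$.

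In $\mathcal N^*$, replace each $j$ by parallel elements $(j,\lambda)$, one for each power $\lambda$ of 4 with $k_j<\lambda\le n$. The resources are the users of level at least 1024, with values $p_u=128/(3k_u)\le1/24$. Join $(j,\lambda)$ to $u$ if $k_u=\lambda$, $\delta_u\ge\delta_j$, and $u$ is adjacent to $j$.

We verify the hypothesis of the allocation theorem. A chain of weight $\omega$ that comes from $(g,\lambda)$ and has top $j$ adds $\omega$ to $z_{(j,\lambda)}$. It also adds $\omega/16$ to $\xi_{(j,\lambda),u}$ for each $u\in F_g$ of level $\lambda$. Then:

- $\xi_{au}\le z_a$ by construction;
- $\sum_up_u\xi_{au}\ge z_a$ by (3);
- $\sum_a\xi_{au}\le c_u\le1$, because $u$ is used only by chains with $\lambda=k_u$.

Also, $\sum_\lambda z_{(j,\lambda)}=1-w_j$. Scaling down $z$ and $\xi$ together, by a suitable factor for each $j$, therefore puts $z$ in the base polytope.

With $\epsilon=1/20$, the theorem returns a basis in which each $(j,\lambda)$ receives value at least $1/4$, that is, at least $3\lambda/512$ users. The representatives not in this basis form a basis of $\mathcal N$. Their matching partitions $R$ into paths, and the top $j$ of each path has an element $(j,\lambda)$ in the returned basis.

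Open a site of level $\lambda$ at the location of the bottom of that path. Tolerances at least halve at each downward step, so every member $i$ of the path is within $3\delta_i$ of the site. Each user $u$ allocated to $(j,\lambda)$ is within $\delta_u+4\delta_j\le5\delta_u$ of it. Letting these users contribute $512/3$ each gives a plan of load $512/3$.

**Theorem 5.** *In every finite metric, one can compute in deterministic polynomial time disjoint $(9,1/1000)$-valid groups containing at least $\mathrm{OPT}$ users. In the Euclidean plane, with arbitrary perturbed locations, the same holds with stretch 13.*

*Proof.* The four plans together have stretch 9 and load
$$17+3+\tfrac{128}3+\tfrac{512}3<250.$$
Rounding the levels loses at most a factor 4, so Lemma 1 gives $(9,1/1000)$-valid groups. Add the remaining non-demanding users as singletons. Every user outside $I$ is then protected, and so are at least $\sum_{i\in I}c_i$ users of $I$. The total is at least the value of the linear program.

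In the plane, use the $\ell_\infty$ metric on the user locations and the candidates of Section IV-B. This does not decrease $\mathrm{OPT}$, and the Euclidean stretch is at most $9\sqrt2<13$. ■

## VII. Conclusion and Future Work

Personal requirements change the trade-off between location quality and privacy. On feasible planar instances with bounded levels, every fraction below one half of the requested anonymity can be delivered in polynomial time with an absolute constant stretch. Unless P = NP, every larger fraction forces the stretch to grow with the levels, and exact anonymity forces it to grow polynomially with the number of users. With a smaller constant fraction, the optimal number of users can be protected in any finite metric in polynomial time.

Three questions remain open: the case $\beta=1/2$, the gap between $\log K$ and $\log^2K$, and whether Theorem 1 admits a running time polynomial for unbounded $K$. Our constants are large, and we have not evaluated the algorithms experimentally.

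## References

[1] Y. Zhang, M. Li, D. Yang, J. Tang, G. Xue, and J. Xu, "Trade-off between location quality and privacy in crowdsensing: An optimization perspective," *IEEE Internet Things J.*, 2020.

[2] B. Gedik and L. Liu, "Location privacy in mobile systems: A personalized anonymization model," in *ICDCS*, 2005.

[3] G. Aggarwal, R. Panigrahy, T. Feder, D. Thomas, K. Kenthapadi, S. Khuller, and A. Zhu, "Achieving anonymity via clustering," *ACM Trans. Algorithms*, vol. 6, no. 3, 2010.

[4] B. Bamba, L. Liu, P. Pesti, and T. Wang, "Supporting anonymous location queries in mobile environments with PrivacyGrid," in *WWW*, 2008.

[5] A. Ene, S. Har-Peled, and B. Raichel, "Fast clustering with lower bounds: No customer too far, no shop too small," arXiv:1304.7318.

[6] J. Zeng, G. Telang, M. P. Johnson, R. Sarkar, J. Gao, E. M. Arkin, and J. S. B. Mitchell, "Mobile $r$-gather: Distributed and geographic clustering for location anonymity," in *MobiHoc*, 2017.

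[7] A. Epasto, M. Mahdian, V. Mirrokni, and P. Zhong, "Massively parallel and dynamic algorithms for minimum size clustering," arXiv:2106.02685.

[8] S. Ahmadian and C. Swamy, "Approximation algorithms for clustering problems with lower bounds and outliers," arXiv:1608.01700.

[9] J. Plesník, "A heuristic for the $p$-center problem in graphs," *Discrete Appl. Math.*, vol. 17, 1987.

[10] T. Bajpai, D. Chakrabarty, C. Chekuri, and M. Negahbani, "Revisiting priority $k$-center: Fairness and outliers," arXiv:2103.03337.

[11] D. R. Karger and M. Minkoff, "Building Steiner trees with incomplete global knowledge," in *FOCS*, 2000.

[12] S. Guha, A. Meyerson, and K. Munagala, "Hierarchical placement and network design problems," in *FOCS*, 2000.

[13] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, vol. 32, no. 1, 1985.

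[14] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, vol. 45, no. 5, 1998.

[15] U. Feige, "A threshold of $\ln n$ for approximating set cover," *J. ACM*, vol. 45, no. 4, 1998.

[16] T. Ebenlendr, M. Krčál, and J. Sgall, "Graph balancing: A special case of scheduling unrelated parallel machines," in *SODA*, 2008.

[17] S. Davies, T. Rothvoss, and Y. Zhang, "A tale of Santa Claus, hypergraphs and matroids," in *SODA*, 2020; arXiv:1807.07189.

[18] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, no. 3, 1998.

[19] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, "The complexity of multiterminal cuts," *SIAM J. Comput.*, vol. 23, no. 4, 1994.

[20] L. G. Valiant, "Universality considerations in VLSI circuits," *IEEE Trans. Comput.*, vol. C-30, no. 2, 1981.
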